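# Envelope Theorems for Nonconvex Monotone Dynamic Programs at Every Discount Factor

Claude

*Autonomous unpublished manuscript*

**Abstract** We study discounted stochastic dynamic programs with bounded payoffs, an arbitrary action set, and Lipschitz payoffs and transitions that are nondecreasing in an $n$-dimensional state. We assume that optimal plans exist, that the primitives satisfy a strengthened form of upper Clarke regularity, and that a nonsatiation condition holds (marginal payoffs bounded away from zero suffice). Concavity and interiority are not assumed, and the discount factor is any number in $]0,1[$. The value function may then have infinite slope on a dense subset of an interval. We prove that it is nevertheless absolutely continuous on every increasing segment and satisfies the integral envelope formula there. Outside a set of Hausdorff dimension less than $n$, it is differentiable and its gradient is the discounted series of marginal payoffs along any optimal plan. This series converges geometrically at almost every state. The results are applied to Euler equations, value iteration, nonconvex growth and cooperative systems in continuous time. Examples show that absolute continuity can fail if monotonicity, regularity or nonsatiation is dropped.

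**Keywords** Envelope theorem · Nonconvex dynamic programming · Clarke regularity · Absolute continuity · Reverse Hölder inequality

## 1 Introduction

In a dynamic model, the envelope theorem identifies the shadow price of a stock with the discounted sum of the marginal payoffs it generates when the optimal actions are held fixed. Its integral form, developed by Milgrom and Segal [1] for arbitrary choice sets, adds that differences in value can be recovered by integrating these prices. With an infinite horizon and a nonconvex technology, both statements are in doubt. Near a poverty trap or a tipping point, the effect of a small change in the stock can grow faster than it is discounted. The series may diverge, and the integrable bound on derivatives required in [1] need not exist.

The literature deals with this difficulty in three main ways. The first is concavity, as in Benveniste and Scheinkman [2], Rincón-Zapatero and Santos [3], and Marimon and Werner [4]. In particular, Rincón-Zapatero and Santos allow constraints to bind, write the shadow price as a series plus an asymptotic "bubble", and give conditions that eliminate the bubble. The second is to undo a perturbation at once, through interiority or a similar freedom of adjustment, as in Amir et al. [5], Askri and Le Van [6], Rincón-Zapatero [7], and Clausen and Strub [8]. The third is to assume that discounting dominates the growth of perturbations, as in Hinderer [9] and in the bounded impulse response condition of Pavan et al. [10]. Without such restrictions, or noise that smooths the problem, the general estimates give only Hölder continuity [11, 12].

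Morand, Reffett and Tarafdar [13] developed envelope theorems for nonconvex constrained programs with Lipschitz data. In their Sect. 4.2 they show that each iterate of the Bellman operator is Lipschitz, and point out that the property need not pass to the limit. Their infinite horizon envelopes therefore assume interiority or concavity. This leaves open what remains of the envelope theorem when the limit is not Lipschitz.

We answer this question for monotone programs with bounded payoffs, under a regularity condition and a nonsatiation condition stated in Sect. 2. In Sect. 3 we show that the integral envelope formula holds on increasing segments at every discount factor, and that the classical formula holds outside a set of Hausdorff dimension at most $n-\gamma$, for an explicit $\gamma>0$. We also show that discounting dominates the growth of perturbations along the optimal plans from almost every state. Thus a condition of the kind usually assumed becomes, almost everywhere, a conclusion.

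The proof compares the loss from a finite reduction of the state with the gain from an infinitesimal increase. This bounds the difference quotients of the value function by its own derivative. The idea that such reverse inequalities improve themselves is due to Gehring [14]. Cardaliaguet et al. [15] used it to obtain Sobolev estimates for Hamilton–Jacobi equations with superlinear Hamiltonians. Their inequality comes from coercivity, which is absent here. Ours comes from monotonicity and discounting.

Section 4 contains applications and counterexamples. A lemma on monotone functions is proved in the Appendix.

## 2 Monotone Lipschitz Programs

Vectors are ordered componentwise. We write $|h|$ for the vector of absolute values, $\|\cdot\|$ for the sum of the absolute values of the entries of a vector or matrix, and $\mathbf 1$ for the row vector of ones. Gradients are rows. A *box* is a product of nondegenerate intervals.

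The state space is a box $X\subset\mathbb R^n$. The shocks $(z_t)_{t\ge0}$ are exogenous and adapted to a filtration $(\mathcal F_t)$, with conditional expectations $E_t$. They need not be Markov, and $z_t$ may include the date and past shocks. A *plan* $\pi=(a_t)$ is an adapted sequence of actions in a measurable space. Given a set $\Pi$ of plans that does not depend on $x$, and $0<\beta<1$, consider the program

$$V(x)=\max_{\pi\in\Pi}W_\pi(x),\qquad W_\pi(x)=E\sum_{t\ge0}\beta^tf(x_t,a_t,z_t)-\kappa(\pi),\tag{1}$$

where $x_0=x$ and $x_{t+1}=F(x_t,a_t,z_{t+1})\in X$. The term $\kappa(\pi)\in\mathbb R$ is an arbitrary charge. The primitives are jointly measurable, a requirement that is unnecessary in deterministic programs. We denote the set of optimal plans by $\Pi^*(x)$.

Constraints that depend on the state enter through $F$. For instance, $\underline g(x_t)\le x_{t+1}\le\overline g(x_t)$ is written as $F=(1-a)\underline g+a\overline g$ with $a\in[0,1]$. Such constraints may bind at every date.

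### 2.1 Assumptions

Fix constants $L\ge1$ and $\alpha,c\in\,]0,1]$. The arguments $(a,z)$ are omitted when they are held fixed.

**Assumption 1** (Monotonicity) *For all $(a,z)$, the functions $f$ and $F$ are nondecreasing and $L$-Lipschitz in $x$, and $|f|\le L$.*

**Assumption 2** (Regularity) *There exist measurable row vectors $d(x,a,z)\in[0,L]^n$ and nonnegative matrices $M(x,a,z)$ such that, whenever $x,x+h\in X$ and $\|h\|\le1$,*

$$f(x+h)\ge f(x)+d(x)h-L\|h\|^{1+\alpha},\tag{2}$$

$$F(x+h)\ge F(x)+M(x)h-L\|h\|^{\alpha}M(x)|h|.\tag{3}$$

This strengthens the upper Clarke regularity emphasized in [13]. Under Assumption 1, it holds for some $L$ if $f$ and $F$ are uniformly $C^{1,\alpha}$ in $x$ and each partial derivative of $F$ is either identically zero or uniformly bounded away from zero. Inequality (3) is preserved by nonnegative linear combinations, and both inequalities are preserved by finite maxima. Convex kinks are therefore allowed, while concave kinks are not.

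Along a plan, let $d_t=d(x_t,a_t,z_t)$ and $M_t=M(x_t,a_t,z_{t+1})$. The *impulse responses* and the *envelope series* are

$$J_0=I,\qquad J_{t+1}=M_tJ_t,\qquad S_\pi(x)=E\sum_{t\ge0}\beta^td_tJ_t\in[0,\infty]^n.\tag{4}$$

We use the convention $\infty\cdot0=0$.

**Assumption 3** (Nonsatiation) *For every $x\in X$ the set $\Pi^*(x)$ is nonempty, and for every $\pi\in\Pi^*(x)$ and every $t$,*

$$E_t\sum_{s\ge t}\beta^sd_sJ_s\ \ge\ c\,E_t\sum_{s\ge t}\beta^s\mathbf 1J_s\quad a.s.$$

Both sides may be infinite. The inequality holds if $d\ge c\mathbf 1$. In Sect. 4.3 we verify it in a model where $d$ can vanish.

By Assumption 1,

$$|W_\pi(x)-W_\pi(y)|\le\sum_t\beta^t\min\{L^{t+1}\|x-y\|,2L\}.$$

Hence $V$ is continuous, and its oscillation is at most $\Theta=2L/(1-\beta)$. It is also nondecreasing.

### 2.2 Perturbation of a Plan

Let $\rho=\beta^{-1/3}$, and define $\delta$, $H$ and $\gamma$ by

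$$2L(2\delta)^\alpha=1-\rho^{-\alpha},\qquad H=\frac1{\delta(1-\beta^{1/3})},\qquad \gamma=\frac{c}{4L(H+1/\alpha)}.\tag{5}$$

Then $\delta<1/2$ and $0<\gamma<\alpha/4$.

Fix a state $x$, a plan $\pi$ and a direction $v\ge0$ with $\|v\|=1$. Set

$$m_t=\|J_tv\|,\qquad b_{-1}=0,\qquad b_t=\max\{\rho b_{t-1},\,m_t/\delta\}.$$

The process $(b_t)$ is adapted and increasing, and

$$m_s\le\delta\rho^{s-t}b_t\quad(s\le t),\qquad b_t\ge\max\{m_t,\rho^t\}.\tag{6}$$

We shall linearize a perturbation of size $r>0$ for as long as $rb_t\le1$. Define

$$Q_\eta=E\sum_t\beta^tm_tb_t^\eta,\qquad T(r)=E\sum_t\beta^tm_t1_{\{rb_t>1\}},$$

$$\Delta(r)=L\,E\sum_t\beta^t\Big[m_t(rb_t)^\alpha1_{\{rb_t\le1\}}+\frac2r1_{\{rb_t>1\}}\Big].$$

**Lemma 2.1** *Under Assumptions 1 and 2, let $x+h\in X$ with $|h|\le rv$, and let $(y_t)$ be the path generated by $\pi$ from $x+h$. On the event $\{rb_t\le1\}$,*

$$f(y_t,a_t,z_t)-f(x_t,a_t,z_t)\ge d_tJ_th-Lrm_t(rb_t)^\alpha.\tag{7}$$

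*Consequently,*

$$W_\pi(x+h)-W_\pi(x)\ge E\sum_t\beta^td_tJ_th\,1_{\{rb_t\le1\}}-r\Delta(r).\tag{8}$$

*Proof* We first note that if $\xi,y\in X$, $y-\xi\ge w$ and $\|w\|\le1$, then

$$f(y)-f(\xi)\ge d(\xi)w-L\|w\|^{1+\alpha},\qquad F(y)-F(\xi)\ge M(\xi)w-L\|w\|^\alpha M(\xi)|w|.$$

Indeed, let $k$ be the componentwise minimum of $y-\xi$ and $|w|$. Each $k_i$ lies between $0$ and $y_i-\xi_i$, so $\xi+k\in X$. Moreover, $\xi+k\le y$, $k\ge w$ and $|k|\le|w|$. The two inequalities follow from monotonicity and from (2) and (3) applied to $k$.

Set $\varepsilon_0=0$ and $\varepsilon_{t+1}=\varepsilon_t+2L(2rm_t)^\alpha$. By (5) and (6),

$$\varepsilon_t\le\varepsilon_{t+1}\le2L(2\delta)^\alpha(rb_t)^\alpha\sum_{j\ge0}\rho^{-\alpha j}=(rb_t)^\alpha.$$

Let $w_t=J_th-\varepsilon_trJ_tv$. When $rb_t\le1$, we have $|w_t|\le2rJ_tv$ and $\|w_t\|\le2rm_t\le2\delta<1$.

We claim that $y_t-x_t\ge w_t$ as long as $rb_t\le1$. Equality holds at $t=0$. If the inequality holds at $t$ and $rb_t\le1$, then

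$$y_{t+1}-x_{t+1}\ge M_tw_t-L(2rm_t)^\alpha\,2rJ_{t+1}v=w_{t+1},$$

which proves the claim. Since $d_tJ_tv\le Lm_t$, the left side of (7) is at least

$$d_tw_t-L\|w_t\|^{1+\alpha}\ge d_tJ_th-rm_t\big[L\varepsilon_t+2L(2rm_t)^\alpha\big]\ge d_tJ_th-Lrm_t\varepsilon_{t+1}.$$

This gives (7). At all other dates the payoff difference is at least $-2L$, and (8) follows. □

The next lemma bounds the loss at the dates that are not linearized.

**Lemma 2.2** *For $\eta\in[0,1]$ and $K\in\,]0,\infty]$,*

$$\sum_t\beta^t(b_t\wedge K)^{1+\eta}\le H\sum_t\beta^tm_t(b_t\wedge K)^\eta.$$

*If $Q_0<\infty$, then $\Delta(r)$ and $T(r)$ tend to $0$ as $r\downarrow0$. Moreover, for all $r>0$,*

$$\Delta(r)+LT(r)\le2L(1+H)Q_\gamma r^\gamma.\tag{9}$$

*Proof* Considering the two cases in the definition of $b_t$ gives

$$(b_t\wedge K)^{1+\eta}\le\rho^2(b_{t-1}\wedge K)^{1+\eta}+\delta^{-1}m_t(b_t\wedge K)^\eta.$$

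Multiply by $\beta^t$ and sum over $t\le N$. Since $\beta\rho^2=\beta^{1/3}<1$, the first sum on the right can be absorbed on the left. Letting $N\to\infty$ proves the first assertion.

The limits follow by dominated convergence, because $r^{-1}1_{\{rb_t>1\}}\le b_t$ and $E\sum_t\beta^tb_t\le HQ_0$.

For (9), both $(rb)^\alpha1_{\{rb\le1\}}$ and $1_{\{rb>1\}}$ are at most $(rb)^\gamma$, while $r^{-1}1_{\{rb>1\}}\le r^\gamma b^{1+\gamma}$. It remains to apply the first assertion with $\eta=\gamma$ and $K=\infty$. □

### 2.3 A Pointwise Envelope

We write $D_+V(x;v)=\liminf_{r\downarrow0}[V(x+rv)-V(x)]/r$ and $\bar v=\mathbf 1^\top/n$.

**Proposition 2.1** *Under Assumptions 1–3, let $\pi\in\Pi^*(x)$. If $x+rv\in X$ for small $r>0$, then*

$$cQ_0\le S_\pi(x)v\le D_+V(x;v).\tag{10}$$

*If $x\in\operatorname{int}X$ and $V$ is touched from above at $x$ by a function differentiable at $x$, then $V$ is Fréchet differentiable at $x$ and $\nabla V(x)=S_\pi(x)$.*

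*Proof* The first inequality is Assumption 3 at $t=0$. For the second, take $h=rv$. All payoff differences are then nonnegative. By (7), the date $t$ difference divided by $r$ has lower limit at least $d_tJ_tv$. Since $V(x+rv)-V(x)\ge W_\pi(x+rv)-W_\pi(x)$, Fatou's lemma gives (10).

Now take $v=\bar v$. Every $h$ satisfies $|h|\le r\bar v$ with $r=n\|h\|$. If $Q_0<\infty$, then $S_\pi(x)$ is finite and (8) gives

$$V(x+h)\ge V(x)+S_\pi(x)h-r\big[\Delta(r)+LT(r)\big],\qquad r=n\|h\|.\tag{11}$$

If $V$ is touched from above as stated, then $D_+V(x;\bar v)<\infty$, so $Q_0<\infty$ by (10). By Lemma 2.2, the last term in (11) is $o(\|h\|)$. Thus $V$ lies between two functions that agree at $x$ and are differentiable there. Their gradients must coincide, and the result follows. □

The last step is the sandwich argument of [2, 8]. Here the lower support is obtained without returning the perturbed path to the original one.

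## 3 Envelope Theorems in the Infinite Horizon

Assumptions 1–3 are in force throughout this section. Given a compact box $Y\subset\operatorname{int}X$, the letter $C$ denotes constants that depend only on $\beta,L,\alpha,c,X$ and $Y$. The threshold implicit in "small $h$" depends only on $X$ and $Y$.

### 3.1 A Central Estimate Along Lines

Fix $v\ge0$ with $\|v\|=1$, and $r_0>0$. Call $x$ *good* if $x+sv\in X$ for $|s|\le r_0$ and the two-sided derivative $\partial_vV(x)$ exists and is finite. For good $x$, for $0<r\le r_0$ and for integers $K>1/r_0$, let

$$D(x,r)=\partial_vV(x)-\frac{V(x)-V(x-rv)}r,$$

$$G_K(x)=\frac2c\Big[r_0^{-\gamma}\partial_vV(x)+\gamma\int_{1/K}^{r_0}D(x,r)\frac{dr}{r^{1+\gamma}}\Big],\qquad G_*(x)=\liminf_{K\to\infty}G_K(x).$$

Set $G_*=\infty$ at all other points. These functions are Borel and are defined from $V$ alone, so no measurable selection of optimal plans will be needed.

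**Proposition 3.1** (a) *If $x$ is good and $\pi\in\Pi^*(x)$, then $\partial_vV(x)=S_\pi(x)v$ and $Q_\gamma\le G_*(x)$.*

(b) *If $\bar x+sv\in X$ for all $s\in[s_1-2r_0,s_2+2r_0]$, then $\varphi(s)=V(\bar x+sv)$ is absolutely continuous on $[s_1,s_2]$, and*

$$\int_{s_1}^{s_2}G_*(\bar x+sv)\,ds\le\frac{4\Theta}{c\,r_0^\gamma}.$$

*Proof* (a) By (10), $cQ_0\le S_\pi(x)v\le\partial_vV(x)<\infty$.

Let $\tau$ be the first date with $rb_t>1$. It is a bounded stopping time by (6). Multiply the inequality of Assumption 3 by $v$ and by $1_{\{\tau=t\}}$, take expectations, and sum over $t$. This gives

$$E\sum_t\beta^td_tJ_tv\,1_{\{rb_t>1\}}\ge cT(r).$$

Hence (8), with $h=-rv$, yields

$$\frac{V(x)-V(x-rv)}r\le S_\pi(x)v-cT(r)+\Delta(r).$$

Letting $r\downarrow0$ shows that $\partial_vV(x)\le S_\pi(x)v$, so equality holds. The same inequality now reads

$$cT(r)\le\Delta(r)+D(x,r),\qquad0<r\le r_0.\tag{12}$$

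We integrate (12) against $r^{-1-\gamma}dr$ over $[1/K,r_0]$. For every $b>0$,

$$\int_{1/K}^{r_0}1_{\{rb>1\}}\frac{dr}{r^{1+\gamma}}\ge\frac{(b\wedge K)^\gamma-r_0^{-\gamma}}\gamma,$$

$$\int_{1/K}^{r_0}(rb)^\alpha1_{\{rb\le1\}}\frac{dr}{r^{1+\gamma}}\le\frac2\alpha(b\wedge K)^\gamma,\qquad\int_{1/K}^{r_0}1_{\{rb>1\}}\frac{dr}{r^{2+\gamma}}\le(b\wedge K)^{1+\gamma}.$$

For the second bound, note that the integral vanishes if $b>K$ and is at most $b^\gamma/(\alpha-\gamma)$ otherwise.

Let $Z_K=E\sum_t\beta^tm_t(b_t\wedge K)^\gamma$. Then $Z_K\le K^\gamma Q_0<\infty$. The three bounds and Lemma 2.2 give

$$\frac c\gamma\big(Z_K-r_0^{-\gamma}Q_0\big)\le2L\Big(\frac1\alpha+H\Big)Z_K+\int_{1/K}^{r_0}D(x,r)\frac{dr}{r^{1+\gamma}}.$$

By (5), the coefficient of $Z_K$ on the right is $c/(2\gamma)$. Moving this term to the left and using $cQ_0\le\partial_vV(x)$, we obtain

$$0\le Z_K\le G_K(x).\tag{13}$$

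Since $Z_K\uparrow Q_\gamma$, this proves (a).

(b) The function $\varphi$ is continuous and nondecreasing on $[s_1-2r_0,s_2+2r_0]$. Write its Stieltjes measure as $\mu=\varphi'\,ds+\sigma$, where $\sigma\ge0$ is singular. The mass of $\mu$ is at most $\Theta$.

Let $\psi$ equal $1$ on $[s_1,s_2]$, vanish outside $[s_1-r_0,s_2+r_0]$, and interpolate linearly in between. For almost every $s$ in the support of $\psi$, the point $\bar x+sv$ is good. For $r\le r_0$, Fubini's theorem and the Lipschitz bound $1/r_0$ on $\psi$ give

$$\int\psi(s)\frac{\varphi(s)-\varphi(s-r)}r\,ds=\int\Big(\frac1r\int_u^{u+r}\psi\Big)d\mu(u)\ge\int\psi\,d\mu-\frac{\Theta r}{r_0}.$$

Therefore

$$\int\psi(s)D(\bar x+sv,r)\,ds\le\frac{\Theta r}{r_0}-\int\psi\,d\sigma.$$

Insert this in the definition of $G_K$. Using (13) and $\gamma/(1-\gamma)\le1$, we find

$$0\le\frac c2\int\psi(s)G_K(\bar x+sv)\,ds\le2\Theta r_0^{-\gamma}-\big(K^\gamma-r_0^{-\gamma}\big)\int\psi\,d\sigma.$$

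Letting $K\to\infty$ forces $\int\psi\,d\sigma=0$, so $\varphi$ is absolutely continuous on $[s_1,s_2]$. The bound on $G_*$ follows from Fatou's lemma. □

### 3.2 The Integral Envelope Formula

**Theorem 3.1** *Let Assumptions 1–3 hold, with any $\beta\in\,]0,1[$, and let $\gamma$ be given by (5).*

(i) *For all $x\le y$ in $X$, the function $V$ is absolutely continuous along $\xi_s=x+s(y-x)$, $s\in[0,1]$. For every selection $\pi(s)\in\Pi^*(\xi_s)$,*

$$V(y)-V(x)=\int_0^1S_{\pi(s)}(\xi_s)(y-x)\,ds.\tag{14}$$

(ii) *For each compact box $Y\subset\operatorname{int}X$, there is a function $G\ge0$ with $\int_YG\le C$ such that, for almost every $x\in Y$ and every $\pi\in\Pi^*(x)$,*

$$E\sum_t\beta^t\|J_t\|^{1+\gamma}\le G(x),\qquad\beta^tE\|J_t\|\le G(x)\beta^{\gamma t/3}\quad\text{for all }t,\tag{15}$$

$$V(y)\ge V(x)+S_\pi(x)(y-x)-G(x)\|y-x\|^{1+\gamma}\quad\text{for all }y\in X.\tag{16}$$

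*Proof* (i) We may assume $x\ne y$. Apply Proposition 3.1 with $v=(y-x)/\|y-x\|$ and arbitrarily small $r_0$. The function $s\mapsto V(\xi_s)$ is absolutely continuous on compact subintervals of $]0,1[$, and its derivative equals the integrand of (14) almost everywhere. It is also continuous and nondecreasing on $[0,1]$, so monotone convergence extends the conclusion to the endpoints.

(ii) Take $v=\bar v$, so that $m_t=\|J_t\|/n$. Choose $r_0$ such that $x+s\bar v\in X$ for all $x\in Y$ and $|s|\le2r_0$. Every line in direction $\bar v$ that meets $Y$ does so in a segment. Proposition 3.1(b) and Fubini's theorem therefore give $\int_YG_*\le C$.

Set $G=2L(1+H)n^{1+\gamma}G_*$. Wherever $G$ is finite, $Q_\gamma\le G_*$ for every optimal plan. Then (15) follows from (6), and (16) follows from (9) and (11). □

**Application** The charge $\kappa$ does not appear in the series (4). Suppose that Assumptions 1 and 2 hold with $d\ge c\mathbf 1$, and that two charges make the same selection $x\mapsto\pi(x)$ optimal. Since any two states have a common upper bound in $X$, (14) shows that the two value functions differ by a constant. With $x$ read as an initial type and $\kappa$ as an expected payment, this is payoff equivalence. In these monotone environments it requires no bound on discounted impulse responses of the kind imposed in [10].

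### 3.3 Differentiability

**Theorem 3.2** *Let Assumptions 1–3 hold.*

(i) *The function $V$ belongs to $W^{1,1+\gamma}_{\rm loc}(\operatorname{int}X)$. For each compact box $Y\subset\operatorname{int}X$ and all small $h$,*

$$\int_Y|V(x+h)-V(x)-\nabla V(x)h|\,dx\le C\|h\|^{1+\gamma},\tag{17}$$

$$\int_Y\|\nabla V(x+h)-\nabla V(x)\|\,dx\le C\|h\|^\gamma.\tag{18}$$

(ii) *Outside a set of Hausdorff dimension at most $n-\gamma$, the function $V$ is Fréchet differentiable and*

$$\nabla V(x)=E\sum_{t\ge0}\beta^td_tJ_t\qquad\text{for every }\pi\in\Pi^*(x).$$

*Proof* (i) By Theorem 3.1(i), $V$ is absolutely continuous on all segments parallel to the axes. Its partial derivatives are nonnegative and have integral at most $\Theta$ on the corresponding segments. Thus $V\in W^{1,1}_{\rm loc}$.

By Proposition 3.1(a) in the coordinate directions, $\nabla V(x)=S_\pi(x)$ for almost every $x$ and all $\pi\in\Pi^*(x)$. Since $\|S_\pi\|\le LE\sum_t\beta^t\|J_t\|$, Jensen's inequality and (15) give $\|\nabla V\|^{1+\gamma}\le CG$.

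Let $R(x,h)=V(x+h)-V(x)-\nabla V(x)h$. Choose a compact box $Y'\subset\operatorname{int}X$ containing $Y$ in its interior, and a smooth function $0\le\chi\le1$ that equals $1$ on $Y$ and is supported in $\operatorname{int}Y'$. Subtracting a constant, we may assume $|V|\le\Theta$. A change of variables and an integration by parts give

$$\int\chi(x)R(x,h)\,dx=\int V(x)\big[\chi(x-h)-\chi(x)+\nabla\chi(x)h\big]dx\le C\|h\|^2.$$

By (16) on $Y'$, we have $|R|\le R+2G\|h\|^{1+\gamma}$ almost everywhere. This proves (17).

For (18), use the identity

$$\big(\nabla V(x+h)-\nabla V(x)\big)k=R(x,h+k)-R(x,h)-R(x+h,k)$$

with $k=\|h\|e_i$, where $e_i$ is a coordinate vector, and apply (17) on a larger box.

(ii) By (18) and Lemma A.1, $V$ is Fréchet differentiable outside a set of dimension at most $n-\gamma$, in which we include the boundary of $X$. Proposition 2.1 applies at every remaining point. □

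## 4 Applications and Extensions

In Sects. 4.1–4.4, all plans are admissible and $\kappa=0$.

### 4.1 Euler Equations with Future Binding Constraints

Proposition 4.3 of [13] obtains differentiability along optimal paths when all choices are interior. Under our assumptions, a single interior choice gives differentiability at the state it leads to.

**Proposition 4.1** *Consider a deterministic stationary program satisfying Assumptions 1–3, and an optimal path with $x_{t+1}\in\operatorname{int}X$. Suppose that each $y$ near $x_{t+1}$ can be reached from $x_t$ with a current payoff $U(y)$, where $U$ is differentiable at $x_{t+1}$ and $U(x_{t+1})=f(x_t,a_t)$. Then $V$ is differentiable at $x_{t+1}$, and*

$$-\nabla U(x_{t+1})=\beta\nabla V(x_{t+1})=\sum_{s>t}\beta^{s-t}d_sM_{s-1}\cdots M_{t+1},$$

*where an empty product is the identity.*

*Proof* Bellman's principle gives $V(y)\le V(x_{t+1})-[U(y)-U(x_{t+1})]/\beta$. It also shows that the continuation of the plan is optimal from $x_{t+1}$. Apply Proposition 2.1. □

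### 4.2 Value Iteration

Let $V_k$ be the value of the program with horizon $k\ge1$. In the deterministic stationary case, these are the Bellman iterates from $V_0=0$ considered in [13]. Their Lipschitz constants may diverge, but their gradients converge.

**Proposition 4.2** *Suppose that Assumptions 1 and 2 hold with $d\ge c\mathbf 1$, and that optimal plans exist at all finite and infinite horizons. For each compact box $Y\subset\operatorname{int}X$,*

$$\int_Y\|\nabla V_k-\nabla V\|\le C\beta^{k\gamma/(1+\gamma)}.$$

*In particular, $\nabla V_k\to\nabla V$ almost everywhere.*

*Proof* Represent the horizon $k$ by setting $f=0$ and $d=0$ at dates $t\ge k$, and by making the transitions into these dates constant, with $M=0$. Then $J_t=0$ for $t\ge k$. Assumptions 1–3 therefore hold with the same constants, and (17) holds for $V_k$ uniformly in $k$.

Subtract the expansions of $V_k$ and $V$ at $h=re_i$, and use $|V_k-V|\le\Theta\beta^k$. For small $r$,

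$$\int_Y|\partial_iV_k-\partial_iV|\le C\big(\beta^k/r+r^\gamma\big).$$

Take $r$ to be a small fixed multiple of $\beta^{k/(1+\gamma)}$. The resulting bounds are summable in $k$, which gives convergence almost everywhere. □

### 4.3 Nonconvex Growth with Irreversible Investment

There are $n$ capital goods, with survival rates $\theta_i\in\,]0,1[$. Output $q(x_t,z_t)$ is divided into nonnegative shares $a^0,\dots,a^n$ that sum to one. The payoff and the law of motion are

$$f=U\big(a_t^0\,q(x_t,z_t)\big),\qquad x_{t+1}^i=\theta_ix_t^i+a_t^i\,q(x_t,z_t).$$

We assume that $0<q_0\le q\le q_1$, and take $X=\prod_i[0,q_1/(1-\theta_i)]$. Output is the maximum of finitely many technologies, each uniformly $C^{1,\alpha}$ in $x$ with partial derivatives uniformly bounded below by a positive constant. Utility is $C^{1,\alpha}$ on $[0,q_1]$, with $U(0)=0$ and $U'>0$. Neither $U$ nor $q$ need be concave, and consumption and investment may be zero.

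**Proposition 4.3** *If optimal plans exist, this model satisfies Assumptions 1–3 for every $\beta\in\,]0,1[$.*

*Proof* Assumptions 1 and 2 follow from the remarks in Sect. 2.1, with $d$ and $M$ computed from the first technology that attains the maximum.

Let $f_s\ge0$ be the payoffs of an optimal plan. Then $E_t\sum_{s\ge t}\beta^{s-t}f_s\ge U(q_0)$ almost surely. Otherwise, consuming all output from date $t$ onward, on the event where this fails, would improve the plan. Choose $N$ with $\beta^NU(q_1)/(1-\beta)\le U(q_0)/2$. Then

$$E_t\sum_{s=t}^{t+N-1}\beta^{s-t}f_s\ge U(q_0)/2.$$

The payoff $f_s$ is at most a constant times $a_s^0$, and each component of $d_s$ is at least a positive constant times $a_s^0$. Hence $d_s\ge c_1f_s\mathbf 1$ for some $c_1>0$. Also, $J_s\ge(\min_i\theta_i)^NJ_t$ for $t\le s<t+N$. Thus, for some $c_2>0$,

$$E_t\sum_{s=t}^{t+N-1}\beta^sd_sJ_s\ge c_2\beta^t\mathbf 1J_t.$$

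Apply this at every date from $t$ onward, take $E_t$, and sum. Each term on the left is counted at most $N$ times, so Assumption 3 holds with $c=\min\{1,c_2/N\}$. □

### 4.4 Cooperative Systems in Continuous Time

Consider maximizing $\int_0^\infty e^{-\lambda t}\ell(x(t),a(t))\,dt$ over measurable controls, subject to $\dot x=g(x,a)$. Suppose that $g$ and $\ell$ are measurable and bounded in $C^{1,\alpha}$ uniformly in $a$, and that a compact box $X$ is forward invariant under all controls. For small $\lambda$, the standard estimate gives only Hölder continuity of $V$ [11].

**Proposition 4.4** *Suppose that optimal controls exist and that, for some $l>0$, the following hold for all states in $X$ and all actions: $\nabla_x\ell\ge l\mathbf 1$, and each off-diagonal entry of $D_xg$ is either always zero or always at least $l$. Then Theorems 3.1 and 3.2 apply for every $\lambda>0$, with*

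$$S_\pi(x)=\int_0^\infty e^{-\lambda t}\nabla_x\ell(x(t),a(t))\Psi(t)\,dt,\qquad\dot\Psi=D_xg\,\Psi,\quad\Psi(0)=I.$$

*Proof* Take $\beta=e^{-\lambda}$, and let an action be a control on $[0,1]$. Let $F$ be the time-one map and $f$ the discounted payoff over $[0,1]$. By Gronwall's inequality, both are uniformly $C^{1,\alpha}$ in $x$.

Let $P$ be the zero-one matrix marking the nonzero off-diagonal entries of $D_xg$, and let $B$ bound the absolute values of all its entries. Then $lP\le D_xg+BI\le2B(I+P)$, so

$$\exp(tlP)\le e^{Bt}\Psi(t)\le\exp\big(2Bt(I+P)\big).$$

For $t>0$, the two bounds have the same zero entries. Each entry of $D_xF=\Psi(1)$ is therefore identically zero or uniformly positive. Moreover, $\nabla_xf\ge le^{-\lambda-B}\mathbf 1$. Assumptions 1–3 follow. □

### 4.5 The Role of the Assumptions

The first example shows that the theorems cover programs whose value is not Lipschitz, and that $\gamma$ must depend on the data.

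**Example 4.1** (Infinite slopes) Let $X=[-1,2]$, let the shocks be i.i.d., and let $f=x+f_0(a,z)$ with $f_0$ bounded. Three values of the shock, each of probability $p>0$, move the state by maps $\Phi_0,\Phi_1,\Phi_2$ whatever the action. These are smooth self-maps of $X$ with positive derivatives, and

$$\Phi_0(x)=2x\ \text{ on }[0,\tfrac12],\qquad\Phi_1(x)=2x-1\ \text{ on }[\tfrac12,1],\qquad\Phi_2(x)=\tfrac12+\Lambda(x-\tfrac12)\ \text{ near }\tfrac12,$$

where $\beta p\Lambda>1$. The rest of the model is arbitrary, subject to Assumptions 1–3.

Each dyadic rational in $]0,1[$ is sent to $1/2$ by a finite composition of $\Phi_0$ and $\Phi_1$. Repeated occurrences of $\Phi_2$ then give $Q_0=\infty$. By (10), $V$ has infinite right slope at every such rational, so it is Lipschitz on no subinterval of $[0,1]$.

Furthermore, $V(\frac12+h)-V(\frac12)\ge(\beta p\Lambda)^th$ for $h>0$, as long as $\Lambda^th$ is below a fixed small number. Taking the largest such $t$ gives a lower bound of order $h^\theta$, where $\theta=\log(1/(\beta p))/\log\Lambda$. By Hölder's inequality, $V'\notin L^s_{\rm loc}$ when $1-1/s>\theta$. Finally, $\theta\to0$ as $\Lambda\to\infty$.

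If $\Phi_0$ and $\Phi_1$ are instead the two actions of a deterministic program with $\beta\ge1/2$, then some plan has $J_t=2^t$ from each $x\in[0,1]$. Thus $\sup_\pi S_\pi=\infty$ on $[0,1]$, and the domination hypothesis of [1, Theorem 2] fails, although (14) holds.

Singular value functions are known in gambling problems [16]. The next three examples show that they also occur just outside our assumptions. Let $\Gamma$ be the Cantor function, extended by $0$ to the left of $[0,1]$ and by $1$ to the right. The programs are deterministic, with $\beta=1/2$, $\kappa=0$ and all plans admissible.

**Example 4.2** (Nonsatiation) Let $X=[-1,2]$ and $a\in\{0,1\}$. Let $F_0,F_1$ be smooth self-maps of $X$ with positive derivatives, such that $F_0(x)=3x$ on $[0,\frac13]$ and $F_1(x)=3x-2$ on $[\frac23,1]$. Let $\zeta$ be smooth and nondecreasing, equal to $0$ for $x\le\frac13$ and to $1$ for $x\ge\frac23$. Take $F(x,a)=F_a(x)$ and $f(x,a)=a\zeta(x)/2$. Then

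$$\max_a\big\{\tfrac12a\zeta(x)+\tfrac12\Gamma(F_a(x))\big\}=\Gamma(x).\tag{19}$$

Indeed, action $0$ gives $\min\{\Gamma(x),\frac12\}$. Action $1$ gives $\Gamma(x)$ for $x\ge\frac23$, and $\zeta(x)/2\le\Gamma(x)$ otherwise.

Bellman's equation has a unique bounded solution, so $V=\Gamma$, although Assumptions 1 and 2 hold and optimal plans exist. By Theorem 3.1, adding $\varepsilon x$ to the payoff makes the value absolutely continuous for every $\varepsilon>0$.

**Example 4.3** (Concave kinks) In the previous example, add a choice $k\in X$, and set

$$F=\min\{F_a(x),k\},\qquad f=x+\tfrac12a\zeta(x)-\tfrac12k.$$

The payoff is smooth with slope at least one, and Assumption 1 holds, but (3) fails. By (19), $f+\frac12(F+\Gamma(F))\le x+\Gamma(x)$, with equality for a maximizing $a$ and $k=F_a(x)$. Hence $V(x)=x+\Gamma(x)$. The theorem therefore does not extend to all monotone Lipschitz transitions.

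**Example 4.4** (The factor $M$ in (3)) Let $X=[-1,1]$. From date $1$ onward there is no choice, the payoff is $x$, and the state moves by an odd smooth self-map $\Phi$ with $\Phi'>0$ and $\Phi(x)=27x$ for $|x|\le1/54$. Let $U$ be the continuation value and $\theta=\log2/\log3$.

For $y<0$, all iterates are negative. At the first $t$ with $|\Phi^t(y)|\ge1/54$, we have $27^t|y|\le1$. Hence

$$U(y)\le-2^{-t}/54\le-|y|^{\theta/3}/54,\qquad U(0)=0.$$

At date $0$, a choice $k\in[0,1]$ pays $x+\Gamma(k)/432$ and leads to the state $-((k-x)^+/2)^3$. The discounted continuation value is at most $-((k-x)^+)^\theta/216$. Since $\Gamma(k)-\Gamma(x)\le2((k-x)^+)^\theta$, the choice $k=x$ is optimal for $x\in[0,1]$. Thus $V(x)=x+\Gamma(x)/432$ there.

All primitives are nondecreasing and uniformly $C^2$ in the state, and $d=1$. The error term in (3) therefore cannot be replaced by $L\|h\|^{1+\alpha}$.

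Finally, without monotonicity of $F$, the value can be nowhere differentiable. This happens for $f(x)=x$, $F(x)=4x(1-x)$ on $[0,1]$ and $\beta\ge1/2$ (see [17] and [12, Proposition 1]).

## 5 Conclusions

The Lipschitz property can be lost in passing from a finite to an infinite horizon. For monotone programs with bounded payoffs that satisfy our regularity and nonsatiation conditions, the envelope theorem survives this loss. Shadow prices are given by the usual series outside a set of dimension less than $n$, and they integrate to differences in value along increasing segments. When marginal payoffs are bounded away from zero, they are also the almost everywhere limits of finite horizon shadow prices.

The exponent in (5) is not claimed to be optimal, and we have not treated unbounded state-dependent payoffs. Example 4.3 shows that an extension to general systems of inequality constraints would need further restrictions on the concave kinks that such systems create.

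## Appendix. A Property of Monotone Functions

Passing from fractional smoothness of a gradient to a dimension bound is a known technique; see Mingione [18]. We prove the version used above.

**Lemma A.1** *Let $V\in W^{1,1}_{\rm loc}(\operatorname{int}X)$ be continuous and nondecreasing, and suppose that (18) holds on every compact box in $\operatorname{int}X$. Then $V$ is Fréchet differentiable outside a set of Hausdorff dimension at most $n-\gamma$.*

*Proof* It suffices to work in one compact box $Y$. For a dyadic cube $Q$ of side $2^{-j}$ that meets $Y$, with $j$ large, let $Q^*$ be the concentric cube with three times the side. Let $\omega(Q)$ be the average of $\|\nabla V(y)-\nabla V(y')\|$ over $Q^*\times Q^*$.

The cubes $Q^*$ of a given generation have bounded overlap, so (18) gives $\sum_Q\omega(Q)\le C2^{j(n-\gamma)}$. Hence at most $Cj^22^{j(n-\gamma)}$ cubes of generation $j$ satisfy $\omega(Q)>j^{-2}$. The points that lie in infinitely many such cubes form a set of zero $s$-dimensional Hausdorff measure for every $s>n-\gamma$.

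Let $x$ be any other point of $Y$, and let $Q_j$ be its dyadic cubes. Since $Q_{j+1}^*\subset Q_j^*$, the averages of $\nabla V$ over these two cubes differ by at most $2^nj^{-2}$ for large $j$. They therefore converge to some $p$, and the average of $\|\nabla V-p\|$ over $Q_j^*$ tends to zero. Note that $Q_j^*$ contains the open cube of half-side $2^{-j}$ centered at $x$.

Set $u_r(y)=[V(x+ry)-V(x)]/r$. Then $\nabla u_r\to p$ in $L^1([-2,2]^n)$ as $r\downarrow0$. By Poincaré's inequality, there are constants $k_r$ such that $u_r(y)-py-k_r\to0$ in the same space.

For $y\in[-1,1]^n$ and $0<\varepsilon<1$, monotonicity places $u_r(y)$ between the averages of $u_r$ over $y-[0,\varepsilon]^n$ and $y+[0,\varepsilon]^n$. Therefore

$$\sup_{y\in[-1,1]^n}|u_r(y)-py-k_r|\le\varepsilon\|p\|+\varepsilon^{-n}o(1).$$

Since $\varepsilon$ is arbitrary, the supremum tends to zero. Taking $y=0$ gives $k_r\to0$. Thus $u_r(y)\to py$ uniformly on $[-1,1]^n$, which is Fréchet differentiability at $x$. □

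## References

1. Milgrom, P., Segal, I.: Envelope theorems for arbitrary choice sets. Econometrica **70**, 583–601 (2002)
2. Benveniste, L., Scheinkman, J.: On the differentiability of the value function in dynamic models of economics. Econometrica **47**, 727–732 (1979)
3. Rincón-Zapatero, J.P., Santos, M.: Differentiability of the value function without interiority assumptions. J. Econ. Theory **144**, 1948–1964 (2009)
4. Marimon, R., Werner, J.: The envelope theorem, Euler and Bellman equations, without differentiability. J. Econ. Theory **196**, 105309 (2021)
5. Amir, R., Mirman, L., Perkins, W.: One-sector nonclassical optimal growth: optimality conditions and comparative dynamics. Int. Econ. Rev. **32**, 625–644 (1991)
6. Askri, K., Le Van, C.: Differentiability of the value function of nonclassical optimal growth models. J. Optim. Theory Appl. **97**, 591–604 (1998)
7. Rincón-Zapatero, J.P.: Differentiability of the value function and Euler equation in non-concave discrete time stochastic dynamic programming. Econ. Theory Bull. **8**, 79–88 (2020)
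8. Clausen, A., Strub, C.: Reverse calculus and nested optimization. J. Econ. Theory **187**, 105019 (2020)
9. Hinderer, K.: Lipschitz continuity of value functions in Markovian decision processes. Math. Methods Oper. Res. **62**, 3–22 (2005)
10. Pavan, A., Segal, I., Toikka, J.: Dynamic mechanism design: a Myersonian approach. Econometrica **82**, 601–653 (2014)
11. Bardi, M., Capuzzo-Dolcetta, I.: Optimal Control and Viscosity Solutions of Hamilton–Jacobi–Bellman Equations. Birkhäuser, Boston (1997)
12. Harder, H., Peitz, S.: On the continuity and smoothness of the value function in reinforcement learning and optimal control. arXiv:2403.14432 (2024)
13. Morand, O., Reffett, K., Tarafdar, S.: Generalized envelope theorems: applications to dynamic programming. J. Optim. Theory Appl. (2018). https://doi.org/10.1007/s10957-018-1241-5
14. Gehring, F.W.: The $L^p$-integrability of the partial derivatives of a quasiconformal mapping. Acta Math. **130**, 265–277 (1973)
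15. Cardaliaguet, P., Porretta, A., Tonon, D.: Sobolev regularity for the first order Hamilton–Jacobi equation. Calc. Var. Partial Differ. Equ. **54**, 3037–3065 (2015)
16. Wang, B., Li, S., Li, J., Chan, S.O.: The gambler's problem and beyond. arXiv:2001.00102 (2020)
17. Yamaguti, M., Hata, M.: Weierstrass's function and chaos. Hokkaido Math. J. **12**(3) (1983)
18. Mingione, G.: The singular set of solutions to non-differentiable elliptic systems. Arch. Ration. Mech. Anal. **166**, 287–301 (2003)
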